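# On the Exact Order of the Correction to the Cramér–Rao Bound: a Characterization via the Curvature of the Hellinger Immersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** First order efficiency needs only one derivative, in quadratic mean, of the square root of the density. The second order theory has instead been built on pointwise smoothness and moment conditions that are sufficient but not necessary. We determine the order of the second term for every identifiable model whose Hellinger map is a $C^1$ immersion with locally Lipschitz Fisher information. Up to constant factors and an error $O(n^{-2})$, the Bayes risk exceeds the average Cramér–Rao bound by $\omega(n^{-1/2})^2/n$, where $\omega$ is the mean square modulus of continuity of the differential of the immersion. The bounds hold at finite sample sizes and remain uniform when the information is scaled to zero.

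In particular, the correction is $O(n^{-2})$ if and only if the second fundamental form of the immersion is square integrable. Under this condition alone we compute the coefficient of $n^{-2}$. We also find the order of the minimax correction for location families of finite Fisher information with a moment of some positive order, and we show that the correction for shallow ReLU networks has order $n^{-3/2}$.

## Notation

| Notation | Meaning |
|---|---|
| $\Psi(\theta)=\psi_\theta=\sqrt{p_\theta}$ | Hellinger map |
| $s_\theta$, $g$ | Score and Fisher information for one observation |
| $\mathrm{II}$, $\kappa^2$ | Second fundamental form of $\Psi$ and its squared norm |
| $\pi=\rho^2$, $K$ | Prior density and its support |
| $r_n(f)$, $\mathcal E(f)/n$ | Bayes risk for $f(\theta)$ and average Cramér–Rao bound |
| $\lVert\cdot\rVert$ | Norm of $L^2(\mu)$ |
| $\lVert\cdot\rVert_2$ | Norm of $L^2(d\theta)$ or $L^2(d\theta\otimes\mu)$ |
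| $\nabla$, $\nabla^2$ | Coordinate gradient and Hessian in the parameter |
| $\operatorname{Var}$ | Variance, summed over the components of a vector |
| $\asymp$ | Equality up to positive constant factors |

## 1. Introduction

Consider a sample $X^n=(X_1,\dots,X_n)$ from a density $p_\theta$, with $\theta\in\Theta\subset\mathbb R^d$. The best attainable mean squared error is $\operatorname{tr}g(\theta)^{-1}/n$ to first order. Since $g$ is four times the metric induced by $\Psi(\theta)=\sqrt{p_\theta}\in L^2(\mu)$, this term depends only on the intrinsic geometry of the immersion $\Psi$.

Amir and Ghosh [3] propose that the curvature of $\Psi$ explains the next term. They split the coefficient of $n^{-2}$ into a Ricci term, a contraction of the second fundamental form, and a residual called the Hellinger discrepancy. Their theorem assumes a stochastic expansion of the estimator and several moment conditions, and it does not bound the residual. It therefore leaves open whether the curvature controls the correction, and for which models a correction of order $n^{-2}$ exists.

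We answer both questions for the optimal risk. Superefficiency rules out lower bounds at a single parameter, so we average over a prior $\pi$ and write $r_n$ for the least mean squared error among all estimators. Put
$$
\omega(t)^2=\sup_{|h|\le t}\int\|\nabla\psi_{\theta+h}-\nabla\psi_\theta\|^2\,\pi(\theta)\,d\theta. \tag{1}
$$
This measures how far the tangent frame of the immersion turns over a distance $t$. For a fixed model, Theorem 4 states that
$$
\frac cn\,\omega(n^{-1/2})^2-\frac C{n^2}
\;\le\; r_n-\frac1n\int\operatorname{tr}g^{-1}\,\pi
\;\le\;\frac Cn\,\omega(n^{-1/2})^2+\frac C{n^2}.
$$
The densities may vanish, their supports may move, and no moment of the score beyond the second is assumed.

The correction is thus $O(n^{-2})$ exactly when $\int\kappa^2\pi<\infty$. In that case Theorem 11 computes its coefficient without further assumptions. The reason is that $\psi_\theta\ge0$. Through an integration by parts, this sign constraint lets the curvature control the fourth moment of the score, and with it the Hellinger discrepancy.

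### 1.1. Relation to previous work

The first order theory under differentiability in quadratic mean is due to Hájek and Le Cam [13, 22]. Port and Stone [18] treated the Pitman estimator. The van Trees inequality bounds $r_n$ below by the average Cramér–Rao bound minus $O(n^{-2})$ [5, 11], and Gassiat and Stoltz [9] prove it under differentiability in quadratic mean. That inequality does not show when the risk is larger by more than $O(n^{-2})$.

For smooth likelihoods, the second order terms were identified by Rao, Efron and Amari [2, 8]. Expansions of Bayes risks appear in [6, 10], and in [7] for Gaussian observations of a submanifold. The expression in Theorem 11 is of this classical form, and our contribution there is its validity under a condition that is also necessary. Larger corrections are known for particular nonsmooth densities, notably the Laplace law [1]. We know of no earlier converse to the second order theory, or of matching bounds for a general model.

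Several tools are borrowed. Lemma 6 is a weighted form of the bound on contraction coefficients by the Hellinger diameter [17]. Lemma 8 adapts an integration by parts of McKean [15] to a fixed scale, and Lemma 9 uses the inequality of Lions and Villani [14] for nonnegative functions. The upper bound combines the tests of Le Cam and Birgé [4, 13], sample splitting [19], and smoothing of the score [12, 21].

### 1.2. Organization of the article

Section 2 defines the total curvature, and Section 3 expresses the correction as a posterior variance. Section 4 proves the main theorem. Section 5 computes the coefficient of $n^{-2}$, with one limit calculation deferred to the Appendix. Sections 6 and 7 contain applications and further questions.

## 2. The Hellinger Immersion and Its Total Curvature

### 2.1. The model and the prior

Let $\Theta\subset\mathbb R^d$ be open and connected, and let $\mu$ be $\sigma$-finite. We assume the following throughout.

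- **(M)** The map $\Psi:\Theta\to L^2(\mu)$ is an injective immersion of class $C^1$, and $g=4\int\nabla\psi_\theta\nabla\psi_\theta^\top d\mu$ is locally Lipschitz.
- **(P)** The prior density is $\pi=\rho^2$, where $\rho\ge0$ is Lipschitz with compact support $K\subset\Theta$.

The first part of (M) is the usual definition of an identifiable regular parametric model. The condition on $g$ is automatic for $C^2$ immersions, for location and scale families, and for one dimensional models parametrized by Fisher arc length.

Since $\psi\ge0$, the derivative $\nabla\psi_\theta$ vanishes almost everywhere on $\{\psi_\theta=0\}$. We may therefore write $2\nabla\psi_\theta=s_\theta\psi_\theta$, with $\mathbb E_\theta s_\theta=0$ and $\mathbb E_\theta s_\theta s_\theta^\top=g$. We use jointly measurable versions. By Fubini's theorem, $\theta\mapsto\psi_\theta(x)$ lies in $W^{1,2}_{\rm loc}$ for almost every $x$, with gradient $\nabla\psi_\theta(x)$.

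Fix $r_0>0$ such that $U=\{\theta:\operatorname{dist}(\theta,K)\le4r_0\}$ lies in $\Theta$. Choose $\varepsilon\in(0,1]$ and $\Lambda\ge1$ such that, for $\theta,\theta'\in U$,
$$
\frac{\varepsilon}{\Lambda}|\theta-\theta'|\le\|\psi_\theta-\psi_{\theta'}\|\le\Lambda\varepsilon|\theta-\theta'|,
\qquad
|g(\theta)-g(\theta')|\le\Lambda\varepsilon^2|\theta-\theta'|. \tag{2}
$$
By compactness, a fixed model satisfies (2) with $\varepsilon=1$ and some $\Lambda$. We keep $\varepsilon$ in order to cover families of models whose information tends to zero. On $U$, the eigenvalues of $g$ are comparable to $\varepsilon^2$.

The positive constants $c,C$ depend only on $d,\rho,r_0,\Lambda$ and the function $f$ to be estimated.

### 2.2. Total curvature

**Definition 1.** The model has *finite total curvature* if $\Psi\in W^{2,2}_{\rm loc}(\{\pi>0\};L^2(\mu))$ and
$$
\int\kappa^2\,\pi<\infty,\qquad \kappa^2=g^{ik}g^{jl}\langle\mathrm{II}_{ij},\mathrm{II}_{kl}\rangle,
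$$
where $\mathrm{II}_{ij}$ is the component of $\partial_i\partial_j\psi$ normal to the immersion. Otherwise the total curvature is infinite.

The Gauss formula $\partial_i\partial_j\psi=\Gamma_{ij}^k\partial_k\psi+\mathrm{II}_{ij}$ holds almost everywhere for such maps. The Christoffel symbols are bounded on $K$, so the integrability condition is equivalent to $\|\rho\nabla^2\Psi\|_2<\infty$.

For a Lipschitz function $\zeta\ge0$ supported in $K$, extend $G_\zeta=\zeta\nabla\Psi$ by zero to $\mathbb R^d$ and put
$$
\Omega_\zeta(t)=\varepsilon^{-1}\sup_{|h|\le t}\|G_\zeta(\cdot+h)-G_\zeta\|_2+t\|\nabla\zeta\|_2 .
$$

**Lemma 2 (Translations).** *Let $0<t\le r_0$.*

1. *We have $\Omega_\rho(t)\asymp\omega(t)/\varepsilon+t$. For $|h|\le2r_0$, with $C$ independent of $\zeta$,*
$$
\|\zeta\,(\nabla\Psi(\cdot+h)-\nabla\Psi)\|_2\le C\varepsilon(1+|h|/t)\,\Omega_\zeta(t).
$$
2. *If the total curvature is infinite, then $\omega(t)/t\to\infty$ as $t\to0$. If it is finite, then $\omega(t)/t$ is bounded, and $\sup_t\Omega_{\min(\rho,\sigma)}(t)/t\to0$ as $\sigma\downarrow0$.*

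*Proof.* The functions $\zeta\nabla\Psi(\cdot+h)$ and $G_\zeta(\cdot+h)$ differ in norm by at most $C\varepsilon|h|\|\nabla\zeta\|_2$. Together with the subadditivity of $h\mapsto\|G_\zeta(\cdot+h)-G_\zeta\|_2$, this proves the first assertion.

By the difference quotient criterion, $\Omega_\rho(t)/t$ is bounded if $G_\rho\in W^{1,2}(\mathbb R^d;L^2(\mu))$, and tends to infinity otherwise. If $G_\rho\in W^{1,2}$, division by $\rho$ on $\{\rho>0\}$ shows that the total curvature is finite. Conversely, if it is finite, the product rule and dominated convergence show that $G_{(\rho-\sigma)_+}$ converges in $W^{1,2}$ as $\sigma\downarrow0$, with limit $G_\rho$. Then $G_{\min(\rho,\sigma)}$ and $\min(\rho,\sigma)$ both tend to zero in $W^{1,2}$, which gives the last claim. ∎

## 3. The Information Inequality with Its Remainder

Let $f:\Theta\to\mathbb R^m$ be of class $C^2$. An expectation without a subscript refers to the joint law of $\theta\sim\pi$ and the sample. Define
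$$
r_n(f)=\inf_{\hat f}\mathbb E|\hat f(X^n)-f(\theta)|^2,
\qquad
\mathcal E(f)=\int\operatorname{tr}(Df\,g^{-1}Df^\top)\,\pi,
$$
and let $Lf=\pi^{-1}\operatorname{div}(\pi g^{-1}\nabla f)$, taken componentwise.

From now on $N=n\varepsilon^2$ is the effective sample size and $t=N^{-1/2}$. The matrix $V_\theta=\varepsilon^2Df(\theta)g(\theta)^{-1}$ is bounded and Lipschitz on $U$ with constant $C$, and $\int|\varepsilon^2Lf|^2\pi\le C$. Put
$$
a_\theta(x)=\varepsilon^2f(\theta)+V_\theta s_\theta(x),\qquad
A_\theta=\sum_{i=1}^na_\theta(X_i),\qquad
\mathcal D_n=\mathbb E\operatorname{Var}(A_\theta\mid X^n).
$$
The quantity $A_\theta/N$ is the result of one Fisher scoring step started at $\theta$. Thus $\mathcal D_n$ measures how much that step depends on its starting point.

**Lemma 3 (Remainder in the van Trees inequality).**
$$
N^2\Big(r_n(f)-\frac{\mathcal E(f)}n\Big)
=\mathbb E\operatorname{Var}\big(A_\theta+\varepsilon^2Lf(\theta)\mid X^n\big)-\int|\varepsilon^2Lf|^2\pi. \tag{3}
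$$
*In particular, the left side lies between $\mathcal D_n/2-C$ and $2\mathcal D_n+C$.*

*Proof.* It suffices to take $m=1$. Let $S=V_\theta\sum_is_\theta(X_i)+\varepsilon^2Lf(\theta)$. The map $\theta\mapsto p_\theta^{\otimes n}$ is $C^1$ with values in $L^1$, and $S\pi p_\theta^{\otimes n}=\operatorname{div}(\pi Vp_\theta^{\otimes n})$. Integration by parts gives $\mathbb E[S\mid X^n]=0$ and $\mathbb E[fS]=-\varepsilon^2\mathcal E(f)$. Since the score is centered,
$$
\mathbb ES^2=N\varepsilon^2\mathcal E(f)+\int(\varepsilon^2Lf)^2\pi .
$$
Expanding $\mathbb E\operatorname{Var}(Nf+S\mid X^n)$ gives (3). ∎

## 4. The Order of the Correction

### 4.1. Main theorem

**Theorem 4 (Matching bounds).** *Assume (M), (P) and (2). Let $f\in C^2(\Theta;\mathbb R^m)$ have injective differential, for example $f(\theta)=\theta$. If $N=n\varepsilon^2\ge\max(2,r_0^{-2})$, then*
$$
c\,n\,\omega(N^{-1/2})^2-C\;\le\;N^2\Big(r_n(f)-\frac{\mathcal E(f)}n\Big)\;\le\;C\,n\,\omega(N^{-1/2})^2+C .
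$$
*The constants depend only on $d,\rho,r_0,\Lambda,f$. The upper bound holds for every $f$ of class $C^2$.*

Taking $\varepsilon=1$ and applying Lemma 2 gives the following dichotomy.

**Corollary 5 (Necessity and sufficiency).** *For a fixed model and $f$ with injective differential, the following are equivalent.*

1. *The total curvature is finite.*
2. *$r_n(f)=\mathcal E(f)/n+O(n^{-2})$.*
3. *$\liminf_n n^2(r_n(f)-\mathcal E(f)/n)<\infty$.*

*When they fail, $r_n(f)-\mathcal E(f)/n\asymp\omega(n^{-1/2})^2/n$ for large $n$.*

Efficiency therefore forces regularity. Suppose that some estimators satisfy $\mathbb E_\theta|\hat\theta_n-\theta|^2\le\operatorname{tr}g(\theta)^{-1}/n+C/n^2$ throughout an open set, for infinitely many $n$. Applying the corollary to priors supported in that set shows that $\Psi\in W^{2,2}_{\rm loc}$ there.

By Lemma 3, Theorem 4 follows from $\mathcal D_n+1\asymp n\omega(t)^2+1$. Both directions use the probability density $\varphi(y)=c_d(1-|y|^2)_+^2$ and its dilations $\varphi_\tau(y)=\tau^{-d}\varphi(y/\tau)$.

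### 4.2. The lower bound

The first two lemmas hold for any dominated family and any prior. They reduce the problem to a single observation.

**Lemma 6 (Contraction).** *Let $\theta,\theta'$ be independent draws from the prior, let $Y$ have density $p_\theta$, and let $e(\theta)$ be square integrable. Then*
$$
\operatorname{Var}\mathbb E[e(\theta)\mid Y]\le\mathbb E\big[|e(\theta)-e(\theta')|^2\,\|\psi_\theta-\psi_{\theta'}\|^2\big].
$$

*Proof.* Assume $\mathbb Ee=0$, and let $\bar p$ be the marginal density of $Y$. For each $y$,
$$
\bar p(y)\,\mathbb E[e\mid Y=y]=\tfrac12\mathbb E\big[(e(\theta)-e(\theta'))\,(\psi_\theta-\psi_{\theta'})(y)\,(\psi_\theta+\psi_{\theta'})(y)\big].
$$
Apply the Cauchy–Schwarz inequality with $\mathbb E(\psi_\theta+\psi_{\theta'})^2(y)\le4\bar p(y)$. Then square, divide by $\bar p(y)$, and integrate in $y$. ∎

**Lemma 7 (Posterior variance of a sum).** *Suppose that $\|\psi_\theta-\psi_{\theta'}\|^2\le1/(16n)$ on the support of the prior. For a square integrable $a_\theta(x)$, put $D_j=\mathbb E\operatorname{Var}(\sum_{i\le j}a_\theta(X_i)\mid X^j)$. Then $D_n\ge nD_1/4$.*

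*Proof.* Divide $X^{2j}$ into two blocks of size $j$. For each block, subtract from the sum over that block its conditional mean given that block. Call the results $e$ and $e'$. They are independent and identically distributed given $\theta$, so
$$
\mathbb E|e+e'|^2=2D_j+2\,\mathbb E|\mathbb E[e\mid\theta]|^2\ge2D_j .
$$
Given the first block, $e$ is a centered function of $\theta$. The laws of the second block have squared Hellinger diameter at most $j/(16n)$. Lemma 6, applied with the posterior from the first block as prior, gives
$$
\mathbb E|\mathbb E[e\mid X^{2j}]|^2\le\frac j{8n}D_j .
$$
The same holds for $e'$. Hence
$$
D_{2j}=\mathbb E|e+e'|^2-\mathbb E|\mathbb E[e+e'\mid X^{2j}]|^2\ge2\Big(1-\frac j{4n}\Big)D_j .
$$
Let $J$ be the power of two in $[n,2n)$. Iteration gives $D_J\ge J(1-\frac J{4n})D_1\ge JD_1/2$.

The sum over $J$ observations is $J/n$ times the average of the sums over subsets of size $n$. Conditioning on more data reduces the expected variance, so the triangle inequality gives $D_J\le(J/n)^2D_n$. Thus $D_n\ge n^2D_1/(2J)\ge nD_1/4$. ∎

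If the score has small posterior variance given one observation $x$, then $\theta\mapsto\psi_\theta(x)$ is close to an exponential on each small ball. The next lemma shows that its gradient is then nearly constant, on average over the balls.

**Lemma 8 (From the score to the tangent frame).** *Let $0<\tau\le r_0$, let $u\in W^{1,2}(\operatorname{int}U)$, and let $\zeta\ge0$ be Lipschitz with support in $K$. Write $\langle\cdot\rangle_\eta$ for the average in $\theta$ against $\varphi_\tau(\theta-\eta)$, and set*
$$
\delta(\eta)=\min_{b\in\mathbb R^d}\langle|\nabla u-bu|^2\rangle_\eta .
$$
*Then, with $C$ depending only on $d$,*
$$
\int\zeta^2\big\langle|\nabla u-\langle\nabla u\rangle_\eta|^2\big\rangle_\eta\,d\eta
\le C\int\zeta^2\delta\,d\eta+C\tau^2\int|\nabla\zeta|^2\langle|\nabla u|^2\rangle_\eta\,d\eta .
$$

*Proof.* Put $M(\eta)=\langle u^2\rangle_\eta$. All the integrands vanish where $M=0$. On $\{M>0\}$ the minimizer $b=\langle u\nabla u\rangle_\eta/M$ is of class $C^1$, and
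$$
\nabla M=2Mb,\qquad\langle|\nabla u|^2\rangle_\eta=M|b|^2+\delta .
$$
Let $\chi=\min(1,\tau|b|)$ and $S=\chi^2M|b|^2$.

The Hessian of $-\log\varphi$ is at least $4$ times the identity, so $\varphi_\tau$ satisfies the Poincaré inequality with constant $\tau^2$. The variance of $u$ under $\langle\cdot\rangle_\eta$ is therefore at most $\min\{M,\tau^2(M|b|^2+\delta)\}$. Comparing $\nabla u$ with the constant $b\langle u\rangle_\eta$ gives
$$
\big\langle|\nabla u-\langle\nabla u\rangle_\eta|^2\big\rangle_\eta\le4\delta+2S. \tag{4}
$$

It remains to bound $\int\zeta^2S$. For $v\in W^{1,2}$ of the unit ball, integrate $v^2$ against
$$
\operatorname{div}\big(y(1-|y|^2)\big)=(d+2)(1-|y|^2)-2 .
$$
The Cauchy–Schwarz inequality then gives $\int v^2\le C\int(v^2+|\nabla v|^2)\varphi$. After rescaling,
$$
\tau^{-d}\int_{B(\eta,\tau)}u^2\le C\big(M+\tau^2M|b|^2+\tau^2\delta\big).
$$
Differentiating $Mb$ gives
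$$
M\,Db=\int u\,(\nabla u-b(\eta)u)\,\nabla_\eta\varphi_\tau(\theta-\eta)^\top d\theta .
$$
Since $|\nabla\varphi_\tau|^2\le C\tau^{-2-d}\varphi_\tau$ and $\chi^4\le\chi^2\min(1,\tau^2|b|^2)$, the last two displays imply
$$
M|\operatorname{div}(\chi^2b)|\le C\chi^2M|Db|\le C\,\delta^{1/2}(S+\delta)^{1/2}.
$$

Now $2S=\chi^2b\cdot\nabla M$. Integrate by parts with $(M-\sigma)_+$ in place of $M$, and let $\sigma\downarrow0$. This yields
$$
2\int\zeta^2S\le C\int\zeta^2\delta^{1/2}(S+\delta)^{1/2}+2\int\zeta|\nabla\zeta|\,\chi^2M|b| .
$$
In the last term, $\chi^2M|b|\le\tau S^{1/2}\langle|\nabla u|^2\rangle_\eta^{1/2}$. The integral $\int\zeta^2S$ is finite, so Young's inequality absorbs the terms containing $S$ into the left side. Together with (4), this proves the lemma. ∎

*Proof of the lower bound in Theorem 4.* Let $\tau=t/(8\Lambda)$ and $\zeta=(\rho-\tau\operatorname{Lip}\rho)_+$. Write $\mathbb E^\eta$ for expectation under the prior $\varphi_\tau(\cdot-\eta)$. By (2), this prior satisfies the hypothesis of Lemma 7.

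We have $\pi\ge\zeta^2*\varphi_\tau$, and $\mathcal D_n$ is the infimum of $\mathbb E|A_\theta-\hat A|^2$ over statistics $\hat A$. Therefore
$$
\mathcal D_n\ge\int\zeta(\eta)^2\,\mathbb E^\eta\operatorname{Var}(A_\theta\mid X^n)\,d\eta
\ge\frac n4\int\zeta(\eta)^2\,\mathbb E^\eta\operatorname{Var}(a_\theta(X_1)\mid X_1)\,d\eta .
$$
Under $\mathbb E^\eta$, the difference between $a_\theta$ and $\varepsilon^2f(\eta)+V_\eta s_\theta$ has mean square at most $C\varepsilon^2\tau^2\le C/n$. The matrix $V_\eta$ has a bounded left inverse because $Df$ is injective. It follows that
$$
\int\zeta(\eta)^2\,\mathbb E^\eta\operatorname{Var}(s_\theta(X_1)\mid X_1)\,d\eta\le\frac Cn(\mathcal D_n+1).
$$
Apply Lemma 8 to $u(\theta)=\psi_\theta(x)$ and integrate in $x$. The integral of $4\delta(\eta)$ in $x$ equals $\mathbb E^\eta\operatorname{Var}(s_\theta(X_1)\mid X_1)$, so
$$
\int\zeta(\eta)^2\big\langle\|\nabla\Psi-\langle\nabla\Psi\rangle_\eta\|^2\big\rangle_\eta\,d\eta\le\frac Cn(\mathcal D_n+1). \tag{5}
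$$

Let $|h|\le\tau$, $\theta\in K$ and $\eta\in B(\theta+h/2,\tau/4)$. Both $\theta$ and $\theta+h$ lie within $3\tau/4$ of $\eta$, where $\varphi_\tau(\cdot-\eta)\ge c\tau^{-d}$. Also $\pi(\theta)\le2\zeta(\eta)^2+C\tau^2$. Compare $\nabla\psi_\theta$ and $\nabla\psi_{\theta+h}$ with $\langle\nabla\Psi\rangle_\eta$, average over these $\eta$, and integrate over $\theta\in K$. By (5), we get $\omega(\tau)^2\le C(\mathcal D_n+1)/n$.

Finally, Lemma 2 gives $\omega(t)\le C(\omega(\tau)+\varepsilon t)$. Since $\varepsilon^2t^2=1/n$, we conclude that $n\omega(t)^2\le C(\mathcal D_n+1)$. ∎

### 4.3. The upper bound

We must approximate $A_\theta$ by a statistic. The score at a preliminary estimate need not be square integrable under the true parameter, so we replace it by a smoothed and truncated version. Define
$$
w_\eta=\int\varphi_t(y)\psi_{\eta+y}\,dy,\qquad
\tilde s_\eta=\frac{2\nabla w_\eta}{w_\eta}\,\mathbf 1\{t|\nabla w_\eta|<w_\eta\},\qquad
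F(\theta,\eta)=(s_\theta-\tilde s_\eta)\psi_\theta .
$$
For almost every $x$, the function $\eta\mapsto w_\eta(x)$ is nonnegative and of class $C^2$. Moreover $|\tilde s_\eta|\le2/t$.

**Lemma 9 (From the tangent frame to the score).** *Let $|h|,|h'|\le r_0$ and $\lambda=1+(|h|+|h'|)/t$. For every Lipschitz $\zeta\ge0$ supported in $K$, with $C$ independent of $\zeta$,*
$$
\|\zeta\,F(\cdot+h',\cdot+h)\|_2\le C\varepsilon\lambda^2\,\Omega_\zeta(t).
$$

*Proof.* Put $Q_\eta=|\nabla w_\eta|^2/w_\eta$. At the zeros of $w_\eta$ its gradient vanishes, and there we set $Q_\eta=0$. With $z=\psi_\theta-w_\eta-(\theta-\eta)\cdot\nabla w_\eta$, we have
$$
F(\theta,\eta)=2(\nabla\psi_\theta-\nabla w_\eta)+2\nabla w_\eta\mathbf 1\{t|\nabla w_\eta|\ge w_\eta\}-\tilde s_\eta\big((\theta-\eta)\cdot\nabla w_\eta+z\big), \tag{6}
$$
and hence
$$
|F(\theta,\eta)|\le2|\nabla\psi_\theta-\nabla w_\eta|+2(t+|\theta-\eta|)Q_\eta+2|z|/t. \tag{7}
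$$
Since $\int y\varphi=0$ and $\int\nabla\varphi=0$,
$$
\begin{aligned}
z&=\int\varphi_t(y)\int_0^1(\theta-\eta-y)\cdot\big(\nabla\psi_{\eta+y+\sigma(\theta-\eta-y)}-\nabla w_\eta\big)\,d\sigma\,dy,\\
\nabla^2w_\eta&=-\int(\nabla\psi_{\eta+y}-\nabla\psi_\eta)\,\nabla\varphi_t(y)^\top dy .
\end{aligned} \tag{8}
$$
Evaluate these expressions at $(\theta+h',\theta+h)$ and multiply by $\zeta(\theta)$. By Lemma 2 and Minkowski's inequality, the resulting norms of $\nabla\psi-\nabla w$ and $t\nabla^2w$ are at most $C\varepsilon\lambda\Omega_\zeta(t)$. The norm of $z/t$ is at most $C\varepsilon\lambda^2\Omega_\zeta(t)$.

To bound $Q$, fix $x$, write $w=w_{\theta+h}(x)$, and let $Q^\sigma=|\nabla w|^2/(w+\sigma)$ for $\sigma>0$. Integration by parts in $\theta$ gives
$$
\int\zeta^2(Q^\sigma)^2=\int\frac{\operatorname{div}(\zeta^2|\nabla w|^2\nabla w)}{w+\sigma}
\le C\int\zeta Q^\sigma\big(\zeta|\nabla^2w|+|\nabla\zeta||\nabla w|\big).
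$$
Apply the Cauchy–Schwarz inequality, let $\sigma\downarrow0$, and integrate in $x$. Since $\|\nabla w_\eta\|\le C\varepsilon$,
$$
\|\zeta\,Q_{\cdot+h}\|_2\le C\|\zeta\,\nabla^2w_{\cdot+h}\|_2+C\varepsilon\|\nabla\zeta\|_2\le C\varepsilon\lambda\,\Omega_\zeta(t)/t. \tag{9}
$$
Substitution in (7) completes the proof. ∎

**Lemma 10 (A preliminary estimator).** *From $\lfloor n/2\rfloor$ observations one can construct a randomized estimator $\eta$, lying within distance $t$ of $K$, whose density under every $\theta\in K$ is at most $Ct^{-d}\exp(-c|\eta-\theta|^2/t^2)$.*

*Proof.* We use the following testing theorem [4], [13, Chapter 16]. If two densities are at Hellinger distance $\ell$, there is a test between them based on $j$ observations whose error probabilities are at most $e^{-cj\ell^2}$, uniformly over the two Hellinger balls of radius $\ell/4$. Here $c$ is absolute.

Take a maximal $t$-separated subset of $K$ and test every pair of its points. For a point $\xi$ of this set, let $D(\xi)$ be the largest distance to a point that defeats it, or zero if there is none. Let $\hat\xi$ minimize $D$, and let $\xi_0$ be a point within $t$ of $\theta$. Then $|\hat\xi-\xi_0|\le D(\xi_0)$.

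By (2), a point $\xi$ with $|\xi-\xi_0|\ge4\Lambda^2t$ defeats $\xi_0$ with probability at most $\exp(-c|\xi-\xi_0|^2/t^2)$. Summing over the separated set gives $P_\theta(|\hat\xi-\theta|\ge rt)\le Ce^{-cr^2}$ for all $r\ge0$. Now draw $\eta$ uniformly from $B(\hat\xi,t)$. ∎

*Proof of the upper bound in Theorem 4.* For $I\subset\{1,\dots,n\}$, define
$$
e_{\theta,\eta}=a_\theta-\varepsilon^2f(\eta)-V_\eta(\tilde s_\eta-\mathbb E_\eta\tilde s_\eta),
\qquad
R_I(\theta,\eta)=\sum_{i\in I}e_{\theta,\eta}(X_i).
$$
Split the sample into halves $I_1,I_2$, and compute $\eta_k$ by Lemma 10 from the observations outside $I_k$. Then
$$
\hat A=A_\theta-R_{I_1}(\theta,\eta_1)-R_{I_2}(\theta,\eta_2) \tag{10}
$$
does not involve $\theta$. It is a randomized statistic, so $\mathcal D_n\le\mathbb E|A_\theta-\hat A|^2$.

For fixed $\eta$ we have $\mathbb E_\theta|R_I|^2\le n\operatorname{Var}_\theta e_{\theta,\eta}+n^2|\mathbb E_\theta e_{\theta,\eta}|^2$. Up to a term that does not depend on $x$,
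$$
e_{\theta,\eta}=(V_\theta-V_\eta)s_\theta+V_\eta F(\theta,\eta)/\psi_\theta. \tag{11}
$$
The function $\xi\mapsto\mathbb E_\xi e_{\xi,\eta}$ vanishes at $\xi=\eta$. Since $\tilde s_\eta$ is bounded and $\varepsilon^2Df=Vg$, its differential is
$$
(V_\xi-V_\eta)g(\xi)+2V_\eta\int F(\xi,\eta)\nabla\psi_\xi^\top\,d\mu. \tag{12}
$$

Let $\eta=\theta+h$ with $|h|\le r_0$. By (11) and (12),
$$
\begin{aligned}
\operatorname{Var}_\theta e_{\theta,\eta}&\le C\varepsilon^2|h|^2+C\|F(\theta,\theta+h)\|^2,\\
|\mathbb E_\theta e_{\theta,\eta}|&\le C\varepsilon^2|h|^2+C\varepsilon|h|\int_0^1\|F(\theta+\sigma h,\theta+h)\|\,d\sigma .
\end{aligned}
$$
Lemmas 9 and 2, with $\zeta=\rho$ and $n\varepsilon^2t^2=1$, now give
$$
\int\mathbb E_\theta|R_I(\theta,\theta+h)|^2\,\pi(\theta)\,d\theta\le C(1+|h|/t)^6\big(n\omega(t)^2+1\big). \tag{13}
$$

For $|h|>r_0$ a crude estimate suffices. If $\eta$ is within $t$ of $K$ and $\xi\in U$, then
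$$
\|\tilde s_\eta\psi_\xi\|\le2\|\nabla w_\eta\|+\frac2t\|\psi_\xi-w_\eta\|\le C\varepsilon(1+|\xi-\eta|/t).
$$
Writing $p_\theta-p_\eta=(\psi_\theta-\psi_\eta)(\psi_\theta+\psi_\eta)$ to bound the mean, we obtain $\mathbb E_\theta|R_I(\theta,\eta)|^2\le CN(1+|h|/t)^4$.

Given $\theta$, the estimator $\eta_k$ is independent of the observations in $I_k$. We may therefore integrate these bounds against the density bound of Lemma 10. The region $|h|>r_0$ contributes at most $Ce^{-cN}$, and (13) gives $\mathcal D_n\le C(n\omega(t)^2+1)$. ∎

## 5. The Coefficient at Finite Total Curvature

### 5.1. The expansion

Fix a model of finite total curvature, and take $\varepsilon=1$, so that $t=n^{-1/2}$. On $\{\psi>0\}$ define
$$
q_{ij}=\frac{2\,\partial_i\partial_j\psi}{\psi}-\frac12s_is_j ,
$$
which equals $\partial_i\partial_j\log p$ for smooth positive densities.

Along a sequence $t\to0$, we have $Q_\theta\to\frac14|s_\theta|^2\psi_\theta$ almost everywhere on $\{\psi>0\}$. Thus (9) and Fatou's lemma give
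$$
\int\mathbb E_\theta\big(|s|^4+|q|^2\big)\,\pi\le C\Big(1+\int\kappa^2\pi\Big). \tag{14}
$$
Let $q^\perp_{ij}$ be the residual of $q_{ij}$ after orthogonal projection in $L^2(p_\theta)$ onto the span of $1,s_1,\dots,s_d$. The cubic score tensor and Efron's curvature tensor,
$$
T_{ijk}=\mathbb E_\theta[s_is_js_k],\qquad\gamma_{ij}=g^{kl}\,\mathbb E_\theta[q^\perp_{ik}q^\perp_{jl}],
$$
are then defined for $\pi$-almost every $\theta$.

**Theorem 11 (Expansion at finite total curvature).** *Assume (M), (P) and finite total curvature. For a real function $f\in C^2(\Theta)$, put*
$$
v=g^{-1}\nabla f,\qquad H_{jk}=\partial_j\partial_kf-\Gamma^i_{jk}\partial_if-\tfrac12T_{ijk}v^i .
$$
*Then*
$$
r_n(f)=\frac{\mathcal E(f)}n+\frac1{n^2}\int\Big(\gamma(v,v)+\frac12|H|_g^2-(Lf)^2\Big)\pi+o(n^{-2}).
$$

Summation covers vector valued $f$, and polarization gives the expansion of the matrix $\mathbb E\operatorname{Cov}(\theta\mid X^n)$.

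*Proof.* Differentiating $\|\psi_\theta\|^2=1$ and using the Gauss formula gives
$$
\mathbb E_\theta q_{ij}=-g_{ij},\qquad\mathbb E_\theta[q_{ij}s_k]=g_{kl}\Gamma^l_{ij}-\tfrac12T_{ijk}.
$$
The formal gradient of $a_\theta$ has components $\dot a_j=\partial_jf+(\partial_jv^i)s_i+v^iq_{ij}$. By these identities it is centered, $\mathbb E_\theta[\dot a\,s^\top]=H$, and
$$
\dot a=Hg^{-1}s+q^\perp v. \tag{15}
$$
Define
$$
R_I^0(\theta,h)=-t\,h\cdot\sum_{i\in I}\dot a_\theta(X_i)+\frac{|I|}{2n}h^\top Hh .
$$
In the Appendix we prove that, for each fixed $h$ and uniformly in $I$,
$$
\int\mathbb E_\theta\big|R_I(\theta,\theta+th)-R^0_I(\theta,h)\big|^2\pi(\theta)\,d\theta\longrightarrow0. \tag{16}
$$
By (13) and (14), this integral is at most a constant times $(1+|h|)^6$ whenever $t|h|\le r_0$.

Let $\theta'$ be a posterior draw, conditionally independent of $\theta$ given $X^n$. Then $\mathcal D_n=\frac12\mathbb E(A_\theta-A_{\theta'})^2$.

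*Step 1. Uniform integrability.* Put $h_k=(\eta_k-\theta)/t$. By (16), Lemma 10 and the crude estimate for $t|h_k|>r_0$, the difference $R_{I_k}(\theta,\eta_k)-R^0_{I_k}(\theta,h_k)$ tends to zero in mean square.

The law of $(\theta,h_k,(X_i)_{i\in I_k})$ is bounded by a constant times the law in which $h_k$ is an independent Gaussian vector with fixed covariance. Under the latter law, $R^0_{I_k}$ converges in distribution together with its second moment, so its squares are uniformly integrable. By (10), the same is true of $(A_\theta-\hat A)^2$. Since $A_{\theta'}-\hat A$ has the same law as $A_\theta-\hat A$, the variables $(A_\theta-A_{\theta'})^2$ are uniformly integrable.

*Step 2. The limit law.* With $I=\{1,\dots,n\}$,
$$
A_\theta-A_{\theta'}=R_I(\theta,\theta')-R_I(\theta',\theta').
$$
The last term has the law of $R_I(\theta,\theta)$, and it tends to zero by (16) with $h=0$.

We use the Bernstein–von Mises theorem [22, Theorem 10.1]. Its hypotheses at $\theta$ are differentiability in quadratic mean, nonsingular information, a continuous positive prior density, and uniformly consistent tests against the complement of each neighborhood. They hold on the parameter set $\{\pi>0\}$, with the tests supplied by Lemma 10. The conclusion is that the posterior law of $h=\sqrt n(\theta'-\theta)$ differs from $N(Y_n,g^{-1})$ by $o_P(1)$ in total variation, where $Y_n=t\,g^{-1}\sum_is_\theta(X_i)$.

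To find the limit law, we may therefore take $h=Y_n+Y'$, where $Y'\sim N(0,g^{-1})$ is independent of the sample given $\theta$. This $h$ is tight and has a bounded conditional density given $(\theta,X^n)$. Integrating (16) over bounded sets of $h$ shows that $R_I(\theta,\theta+th)=R_I^0(\theta,h)+o_P(1)$.

By (15) and the central limit theorem, $A_\theta-A_{\theta'}$ converges in distribution to
$$
-(Y+Y')\cdot W+\tfrac12\big(Y'^\top HY'-Y^\top HY\big).
$$
Given $\theta$, the vectors $Y,Y',W$ are independent centered Gaussians with covariances $g^{-1}$, $g^{-1}$ and $\operatorname{Cov}_\theta(q^\perp v)$. The conditional second moment of this limit is $2\gamma(v,v)+|H|_g^2$.

*Step 3. Conclusion.* The first two steps give $\mathcal D_n\to\int(\gamma(v,v)+\frac12|H|_g^2)\pi$. Since $\theta$ is consistently estimable and $Lf\in L^2(\pi)$, martingale convergence gives $\mathbb E\operatorname{Var}(Lf\mid X^n)\to0$. The theorem follows from (3). ∎

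**Remark (The Hellinger discrepancy).** At a point where the covariant Hessian of $f$ vanishes, the two nonnegative terms in Theorem 11 add up to $P(v,v)$, where
$$
P_{ij}=\gamma_{ij}+\tfrac18g^{kr}g^{ls}T_{ikl}T_{jrs}. \tag{17}
$$
This is the tensor of [3, Theorem 1] without its rank one summand. By (14), their tensor is bounded in $L^1(\pi)$ by $C(1+\int\kappa^2\pi)$. Their two geometric terms are quadratic in $\mathrm{II}$, so the Hellinger discrepancy obeys the same bound.

### 5.2. The Fisher–Rao loss

The intrinsic curvature appears when the error is measured by the distance of the metric $g$. Its coefficient below agrees with the one in the intrinsic bound for unbiased estimators [20].

**Corollary 12 (Intrinsic risk).** *Assume (M) and (P), and let $g$ be smooth, with scalar curvature $\operatorname{Scal}$. Put $r_n^g=\inf_{\hat\theta}\mathbb E\operatorname{dist}_g(\hat\theta,\theta)^2$ and $\varpi=\pi/\sqrt{\det g}$. If the total curvature is finite, then*
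$$
r_n^g=\frac dn+\frac1{n^2}\int\Big(g^{ij}P_{ij}-\frac23\operatorname{Scal}-|d\log\varpi|_g^2\Big)\pi+o(n^{-2}).
$$
*Otherwise $r_n^g-d/n\asymp\omega(n^{-1/2})^2/n$ for large $n$.*

*Proof.* By Nash's theorem [16] there is a smooth isometric embedding $f:(\Theta,g)\to\mathbb R^m$. Let $B$ be its second fundamental form, so that $\operatorname{Scal}=|\operatorname{tr}B|^2-|B|^2$, with traces and norms taken for $g$. We have $\mathcal E(f)=d$.

Write $\mathbb E_n$ for the posterior expectation, and put $\bar f=\mathbb E_nf(\theta)$ and $\nu_j=\mathbb E_n|\theta-\mathbb E_n\theta|^j$. By Lemma 10, $\mathbb E\nu_j=O(n^{-j/2})$ for every $j\ge1$. Moreover $r_n^g-r_n(f)=\mathbb E\Delta_n$, where
$$
\Delta_n=\inf_{a\in\Theta}\Big\{|\bar f-f(a)|^2+\mathbb E_n\big[\operatorname{dist}_g(\theta,a)^2-|f(\theta)-f(a)|^2\big]\Big\}.
$$
Both terms are nonnegative. For $\theta=\exp_ay$, Taylor expansion along the geodesic gives
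$$
\begin{aligned}
f(\theta)-f(a)&=df(y)+\tfrac12B(y,y)+O(|y|^3),\\
\operatorname{dist}_g(\theta,a)^2-|f(\theta)-f(a)|^2&=\tfrac1{12}|B(y,y)|^2+O(|y|^5).
\end{aligned}
$$

Let $a_n$ minimize $|\bar f-f(a)|$ over $U$. If the posterior mean lies in $U$, comparison with it gives $|\bar f-f(a_n)|\le C\nu_2$. Otherwise $\nu_2\ge r_0^2$ and the same bound is trivial. Also $|f(\theta)-f(a_n)|\le2|f(\theta)-\bar f|$ for $\theta\in K$. Hence $\Delta_n\le C\nu_4$, and $n^2\Delta_n$ is uniformly integrable.

With probability tending to one, $a_n$ is interior to $U$, so $\bar f-f(a_n)$ is normal to the embedding. By the Bernstein–von Mises theorem and the moment bounds, the posterior moments of $\sqrt n(\theta-a_n)$ converge in probability to those of $N(0,g^{-1})$. At $a=a_n$, the two terms of $n^2\Delta_n$ therefore converge in probability to
$$
\tfrac14|\operatorname{tr}B|^2\qquad\text{and}\qquad\tfrac1{12}\big(|\operatorname{tr}B|^2+2|B|^2\big).
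$$
Any better choice of $a$ lies within $O_P(1/n)$ of $a_n$. Its first term is no smaller, and its second term has the same limit. Thus
$$
n^2(r_n^g-r_n(f))\to\int\Big(\frac13|\operatorname{tr}B|^2+\frac16|B|^2\Big)\pi .
$$

This limit does not use finite total curvature, so Corollary 5 proves the last assertion. In the finite case, sum Theorem 11 over the components of $f$. Separating normal and tangential parts gives
$$
\sum|H|_g^2=|B|^2+\tfrac14|T|_g^2,\qquad
|Lf|^2=|\operatorname{tr}B|^2+|d\log\varpi|_g^2,\qquad
\sum\gamma(v,v)=g^{ij}\gamma_{ij}.
$$
The terms containing $B$ add up to $-\frac23(|\operatorname{tr}B|^2-|B|^2)$. ∎

## 6. Applications

### 6.1. Location families

For a location family the prior can be removed, and the modulus $\omega$ can be read from a Fourier transform.

**Corollary 13 (Minimax risk for location).** *Let $p$ be a density on $\mathbb R^d$ with $\psi=\sqrt p\in W^{1,2}$ and a finite moment of some positive order. Let $r_n^*$ be the minimax quadratic risk in the family $p(x-\theta)$, $\theta\in\mathbb R^d$. For large $n$,*
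$$
n\,r_n^*-\operatorname{tr}g^{-1}+\frac1n\;\asymp\;\int|\xi|^2\min\Big(1,\frac{|\xi|^2}n\Big)|\hat\psi(\xi)|^2\,d\xi ,
$$
*with constants depending on $p$. Moreover, $n^2(r_n^*-\operatorname{tr}g^{-1}/n)$ converges to $\operatorname{tr}(g^{-1}Pg^{-1})$ if $\psi\in W^{2,2}$, and to $+\infty$ otherwise.*

*Proof.* Assumption (M) holds with constant $g$. By Plancherel's theorem, the displayed integral is comparable to $\omega(n^{-1/2})^2$ for every prior.

Let $r_n$ be the Bayes risk for $f(\theta)=\theta$. Put $Z=\theta-X_1$ and $W=(X_i-X_1)_{i\ge2}$, so that $(Z,W)$ is independent of $\theta$. The Pitman estimator $X_1+\mathbb E[Z\mid W]$ has constant risk. Hence
$$
\mathbb E\operatorname{Var}(Z\mid W,X_1)=r_n\le r_n^*\le\mathbb E\operatorname{Var}(Z\mid W).
$$
Given $(Z,W)$, the square root of the density of $X_1$ is $\rho(\cdot+Z)$. Apply Lemma 6 conditionally on $W$, with $Z'$ a conditionally independent copy of $Z$. For every equivariant estimator $\tilde\theta$, this gives
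$$
r_n^*-r_n\le\|\nabla\rho\|_2^2\,\mathbb E|Z-Z'|^4\le16\|\nabla\rho\|_2^2\,\mathbb E|\tilde\theta-\theta|^4 .
$$

Each one dimensional marginal of $p$ lies in $W^{1,1}$ and is therefore continuous. In each coordinate, choose a point where the marginal is positive, and let $\tilde\theta$ be the corresponding sample quantile minus that point. The probability of an error larger than $u$ is at most $2e^{-cn\min(u^2,1)}$ by Hoeffding's inequality. For large $u$ it is also at most $2^n(Cu^{-\alpha})^{cn}$, where $\alpha$ is the order of the finite moment. Thus $\mathbb E|\tilde\theta-\theta|^4=O(n^{-2})$, which also justifies the conditional moments above. We obtain
$$
0\le r_n^*-r_n\le C\|\nabla\rho\|_2^2/n^2,
$$
with $C$ independent of $\rho$.

Dilating the prior makes $\|\nabla\rho\|_2$ and $\int|Lf|^2\pi$ arbitrarily small. In particular, (3) gives $nr_n^*\ge\operatorname{tr}g^{-1}$. The first assertion now follows from Theorem 4, since the displayed integral is at least $c/n$. The limits follow from Corollary 5 and from Theorem 11 applied to the dilated priors. ∎

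For the gamma density with shape $\alpha>2$, the function $|\hat\psi|^2$ is proportional to $(1+4\xi^2)^{-(\alpha+1)/2}$. The minimax correction therefore has order $n^{-\alpha/2}$ for $2<\alpha<4$ and order $n^{-2}\log n$ for $\alpha=4$. It is $O(n^{-2})$ for $\alpha>4$.

Smoothness of the density itself is not enough. The analytic density proportional to $x^2e^{-x^2/2}$ has a square root with a corner, and its correction has order $n^{-3/2}$.

### 6.2. ReLU networks

Let $Z$ be standard Gaussian in $\mathbb R^D$ with $D\ge2$. We observe $(Z,Y)$, where $Y$ given $Z$ is normal with variance one and mean
$$
u_\theta(Z)=\sum_{j=1}^Jc_j\max(\theta_j\cdot Z,0).
$$
The coefficients $c_j\ne0$ are known. Let $\Theta$ be a sufficiently small ball around a point where the vectors $\theta_j$ are nonzero and pairwise linearly independent.

**Corollary 14.** *The Fisher metric of this model is smooth and positive definite. For every prior satisfying (P), the total curvature is infinite and $r_n^g-d/n\asymp n^{-3/2}$ for large $n$.*

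*Proof.* The blocks of $g$ are $c_ic_j\,\mathbb E[ZZ^\top\mathbf 1\{\theta_i\cdot Z>0,\ \theta_j\cdot Z>0\}]$. The diagonal blocks are constant. For $i\ne j$, a linear substitution depending smoothly on $\theta$ makes the domain of integration fixed, which proves smoothness.

Suppose that $\sum_j(h_j\cdot z)\mathbf 1\{\theta_j\cdot z>0\}=0$ almost everywhere. Comparing the two sides of the hyperplane $\theta_j^\perp$ near a generic point gives $h_j=0$. Thus $g$ is positive definite.

We have $\nabla\psi_\theta=\frac12(y-u_\theta)\psi_\theta\nabla u_\theta$, and therefore
$$
\|\nabla\psi_{\theta+h}-\nabla\psi_\theta\|=\tfrac12\big(\mathbb E|\nabla u_{\theta+h}(Z)-\nabla u_\theta(Z)|^2\big)^{1/2}+O(|h|).
$$
By rotation invariance, the expectation is a constant multiple of $\sum_jc_j^2\angle(\theta_j,\theta_j+h_j)$. Hence $\Psi$ is a $C^1$ immersion, injective on a small ball, and $\omega(t)^2\asymp t$. Lemma 2 and Corollary 12 finish the proof. ∎

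A smooth Fisher metric thus does not guarantee a coefficient at order $n^{-2}$. Amir and Ghosh suggest using that coefficient to regularize learning models [3, Section 7.1]. For these networks the optimal risk has no finite coefficient at that order, and the quantity to use is $\omega(n^{-1/2})$.

### 6.3. Weak identification

Consider the mixture $(1-\varepsilon)N(0,1)+\varepsilon N(\theta,1)$ with known weight $0<\varepsilon\le\frac12$. It becomes singular as $\varepsilon\to0$. The density is bounded above by a constant and below by half the standard normal density. It follows that (2) holds with $\Lambda$ independent of $\varepsilon$, and that $\|\partial^2\psi_\theta\|\le C\varepsilon$ on $U$. Theorem 4 gives
$$
r_n=\frac1n\int g^{-1}\pi\;\Big(1+O\Big(\frac1{n\varepsilon^2}\Big)\Big),
$$
uniformly over all $n$ and $\varepsilon$ with $n\varepsilon^2\ge\max(2,r_0^{-2})$.

## 7. Conclusion and Outlook

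The metric of the Hellinger immersion gives the first term of the optimal risk. The turning of its tangent frame at scale $n^{-1/2}$ gives the order of the second term, up to $O(n^{-2})$. Finite total curvature is necessary for an expansion at order $n^{-2}$, and it supplies all the moments that the expansion needs.

Three questions are not settled here. We have not computed the leading constant when the total curvature is infinite. We have assumed that the Fisher information is locally Lipschitz. Finally, our bounds allow the information to be uniformly small, but they do not cover a prior whose support meets the singular locus.

## Appendix. Proof of the Linearization (16)

We keep the setting of Section 5.1. We first show that, for fixed $h,h'\in\mathbb R^d$,
$$
t^{-1}F(\theta+th',\theta+th)\longrightarrow\psi_\theta\,q_\theta\,(h'-h)\quad\text{in }L^2(\pi\otimes\mu). \tag{18}
$$
The limit is understood to be zero on $\{\psi=0\}$. Both $\nabla\psi$ and $\nabla^2\psi$ vanish almost everywhere on that set, because the gradient of a Sobolev function vanishes almost everywhere on each level set.

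Apply Lemma 9 with $\zeta=\min(\rho,\sigma)$. By Lemma 2, the left side of (18) has arbitrarily small norm on $\{\rho<\sigma\}$ when $\sigma$ is small, uniformly in small $t$. By (14), so does the right side. It therefore suffices to work on the compact set $\{\rho\ge\sigma\}$, near which $\Psi\in W^{2,2}$.

Put $\xi=\theta+th'$ and $\eta=\theta+th$. On this compact set, continuity of translations in $L^2$ gives the mean square limits
$$
w_\eta\to\psi_\theta,\qquad\nabla w_\eta\to\nabla\psi_\theta,\qquad t^{-1}(\nabla\psi_\xi-\nabla w_\eta)\to\nabla^2\psi_\theta\,(h'-h).
$$
By (8), $t^{-2}z$ also converges in mean square, to a linear combination of the entries of $\nabla^2\psi_\theta$.

Let $Q^0=\frac14|s|^2\psi$, which is square integrable near the compact set by (14). The Cauchy–Schwarz inequality gives $Q_\eta\le(\varphi_t*Q^0)_\eta$, and the latter converges to $Q^0_\theta$ in mean square. By (7), $t^{-1}|F(\xi,\eta)|$ is thus dominated by functions that converge in mean square to a limit vanishing on $\{\psi=0\}$.

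From any sequence $t\to0$, extract a subsequence along which all these limits hold almost everywhere. On $\{\psi=0\}$, the domination gives $t^{-1}F\to0$. On $\{\psi>0\}$, the truncation is eventually inactive and $\tilde s_\eta\to s_\theta$. There (6) gives
$$
t^{-1}F\to\big(2\nabla^2\psi_\theta-s_\theta\nabla\psi_\theta^\top\big)(h'-h)=\psi_\theta\,q_\theta\,(h'-h).
$$
Generalized dominated convergence proves (18).

The difference quotients of the Lipschitz field $v$ are bounded and converge almost everywhere. Hence (11) and (18), with $h'=0$, show that
$$
t^{-1}\big(e_{\theta,\theta+th}-\mathbb E_\theta e_{\theta,\theta+th}\big)\longrightarrow-h\cdot\dot a_\theta\quad\text{in }L^2(\pi p_\theta).
$$
Next evaluate (12) at $\xi=\theta+\sigma th$, with $0\le\sigma\le1$, and divide by $t$. By (18) and the continuity of $\nabla\Psi$, the result converges in $L^2(\pi)$ to
$$
(\sigma-1)\,\mathbb E_\theta[(h\cdot\dot a_\theta)s_\theta^\top]=(\sigma-1)\,h^\top H .
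$$
Lemma 9 bounds its norm uniformly in $\sigma$. Integrating along the segment from $\theta+th$ to $\theta$ gives
$$
n\,\mathbb E_\theta e_{\theta,\theta+th}\longrightarrow\tfrac12h^\top Hh\quad\text{in }L^2(\pi).
$$
The centered summands of $R_I$ are independent given $\theta$, and $|I|t^2\le1$. The limits of the centered part and of the mean therefore prove (16). ∎

## References

1. M. Akahira and K. Takeuchi, *Non-Regular Statistical Estimation*, Lecture Notes in Statistics 107, Springer, 1995.
2. S. Amari, *Differential-Geometrical Methods in Statistics*, Lecture Notes in Statistics 28, Springer, 1985.
3. M. Amir and S. Ghosh, *On higher-order geometric refinements of classical covariance asymptotics: an approach via intrinsic and extrinsic information geometry*, arXiv:2604.12725, 2026.
4. L. Birgé, *Approximation dans les espaces métriques et théorie de l'estimation*, Z. Wahrsch. Verw. Gebiete 65 (1983).
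5. A. A. Borovkov and A. I. Sakhanenko, *On estimates of the expected quadratic risk*, Probab. Math. Statist. 1 (1980).
6. M. V. Burnashev, *Investigation of second order properties of statistical estimators in a scheme of independent observations*, Izv. Akad. Nauk SSSR Ser. Mat. 45 (1981).
7. L. T. Butler and B. Levit, *A Bayesian approach to the estimation of maps between Riemannian manifolds*, arXiv:0705.2540, 2007.
8. B. Efron, *Defining the curvature of a statistical problem (with applications to second order efficiency)*, Ann. Statist. 3 (1975).
9. E. Gassiat and G. Stoltz, *The van Trees inequality in the spirit of Hájek and Le Cam*, arXiv:2402.06431, 2024.
10. J. K. Ghosh, B. K. Sinha and S. N. Joshi, *Expansions for posterior probability and integrated Bayes risk*, in Statistical Decision Theory and Related Topics III, Academic Press, 1982.
11. R. D. Gill and B. Y. Levit, *Applications of the van Trees inequality: a Bayesian Cramér–Rao bound*, Bernoulli 1 (1995).
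12. S. Gupta, J. C. H. Lee, E. Price and P. Valiant, *Finite-sample maximum likelihood estimation of location*, NeurIPS, 2022.
13. L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*, Springer, 1986.
14. P.-L. Lions and C. Villani, *Régularité optimale de racines carrées*, C. R. Acad. Sci. Paris Sér. I 321 (1995).
15. H. P. McKean, *Speed of approach to equilibrium for Kac's caricature of a Maxwellian gas*, Arch. Rational Mech. Anal. 21 (1966).
16. J. Nash, *The imbedding problem for Riemannian manifolds*, Ann. of Math. 63 (1956).
17. O. Ordentlich and Y. Polyanskiy, *Strong data processing constant is achieved by binary inputs*, IEEE Trans. Inform. Theory 68 (2022).
18. S. C. Port and C. J. Stone, *Fisher information and the Pitman estimator of a location parameter*, Ann. Statist. 2 (1974).
19. A. Schick, *On asymptotically efficient estimation in semiparametric models*, Ann. Statist. 14 (1986).
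20. S. T. Smith, *Covariance, subspace, and intrinsic Cramér–Rao bounds*, IEEE Trans. Signal Process. 53 (2005).
21. C. J. Stone, *Adaptive maximum likelihood estimators of a location parameter*, Ann. Statist. 3 (1975).
22. A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998.
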